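# Asymptotically Exact $\mathcal H_2$-Gain-Scheduling Synthesis with Full Block Scalings and Parameter Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continuous-time $\mathcal H_2$-gain-scheduling by output feedback for plants that depend rationally on an arbitrarily fast parameter in a polytope. The known linear matrix inequalities (LMIs) with full block scalings are only sufficient for a performance bound. We embed them into a family of LMIs with the following property: some member is feasible if and only if the bound is strictly achieved by a stabilizing, strictly proper linear controller whose bounded coefficients depend causally on the parameter trajectory. For stabilizable plants with nondegenerate noise and cost, we prove a convergence rate and show that nonlinear controllers do no better. An example shows that controllers scheduled only by the current parameter value, of any order, can be worse by an arbitrarily large factor.

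## 1. Introduction

Convex design methods for systems with measured time-varying parameters offer two kinds of guarantees. Methods of the first kind fix a class of certificates and characterize the existence of a controller with such a certificate. They include the scaling approach of Packard (1994), Apkarian and Gahinet (1995) and Scherer (2000), and designs with parameter-dependent Lyapunov functions as in Apkarian and Adams (1998). Methods of the second kind use a growing family of LMIs to characterize the achievable performance itself. For discrete-time systems with finitely many modes, such families were obtained by Lee and Dullerud (2006) and, for output variance criteria, by Lee and Khargonekar (2008) and Essick et al. (2014). Recent graph-based results, also in discrete time, are due to Alves Lima et al. (2025) and Ninite et al. (2026).

For the continuous-time $\mathcal H_2$-problem with rational parameter dependence, the results known to us are of the first kind. Rösinger and Scherer (2020) convexify the problem for full block scalings by lifting it to a passivity setting, and Rösinger and Scherer (2024) extend this to nested systems. Wu (2026) gives sufficient conditions with $D$-scalings for a discrete-time robust $\mathcal H_2$-measure. Infeasibility of these LMIs does not imply that the performance level is out of reach.

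This paper strengthens the synthesis theorem of Rösinger and Scherer (2020) to a result of the second kind. We attach a reduced copy of their LMIs to each transition of a finite automaton and couple the copies by difference quotients. The automaton then defines a linear filter, driven by the parameter, which schedules a controller of the plant's order. We prove the following.

- The LMI family is exact among all strictly proper linear controllers with bounded coefficients that depend causally on the parameter. No rank assumptions are needed (Theorem 5). Its smallest member is feasible whenever the LMIs of Rösinger and Scherer (2020) are.
- For stabilizable plants with nondegenerate noise and cost, the limit is also optimal among nonlinear controllers. The error is of first order in the discretization parameters, and for a fixed plant the required automaton size is polynomial in the inverse accuracy (Theorem 7).
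- Parameter memory is indispensable. For second-order plants, the best controller without it can be worse by any prescribed factor (Theorem 8). Hence no refinement of the scalings or Lyapunov functions can close the gap within the earlier controller class.

Several ingredients are borrowed. The lifted inequalities are those of Rösinger and Scherer (2020), and the change of variables goes back to Scherer et al. (1997). Indexing Lyapunov matrices by past modes is the idea of the discrete-time papers above. The coupling terms resemble the Lyapunov–Metzler inequalities of Geromel and Colaneri (2006), and filtered scheduling parameters are used by Masubuchi and Kurata (2011). The converse proofs rely on available storage (Willems, 1972) and on the Kalman–Bucy filter.

**Outline.** Section 2 states the problem. Section 3 develops the local LMIs and the filter, and Section 4 contains the synthesis theorems, whose proofs are in the appendices. Section 5 gives the example.

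**Notation.** $\mathbb S^n$ is the set of real symmetric $n\times n$ matrices, $\mathrm{He}(P):=P+P^T$, and $\mathrm{col}$ stacks its arguments. A star marks a block or factor determined by symmetry. Matrix norms are spectral norms, and the norm of a tuple is the largest norm of its entries. The letter $c$ denotes positive constants that may change from line to line. They never depend on time, on the parameter trajectory, or on the cover and the numbers $d,\tau,\ell,\varepsilon$ introduced below.

## 2. Problem formulation

### 2.1 Plant and controller representations

Let $\mathbf V\ni0$ be a compact convex polytope of real matrices and $\mathbf\Delta:=C([0,\infty),\mathbf V)$. For $\Delta\in\mathbf\Delta$, the plant is

$$
\begin{pmatrix}\dot x\\ z_p\\ y\end{pmatrix}=
\begin{pmatrix}A(\Delta)&G(\Delta)&B(\Delta)\\ H(\Delta)&0&E(\Delta)\\ C(\Delta)&F(\Delta)&D(\Delta)\end{pmatrix}
\begin{pmatrix}x\\ w_p\\ u\end{pmatrix},\qquad x(t)\in\mathbb R^n. \tag{1}
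$$

It is given by a linear fractional representation (LFR) with a channel $\hat w=\Delta\hat z$ that is well-posed on $\mathbf V$. We mostly omit the arguments of the plant matrices.

A function of $(t,\Delta)$ is *causal* if its values on $[0,t]$ are determined by $\Delta|_{[0,t]}$. It is *bounded* if it is so uniformly in $t$ and $\Delta$.

**Definition 1.** A *causal controller* is a system

$$
\dot x_c=A_cx_c+B_cy,\qquad u=C_cx_c \tag{2}
$$

of any finite order whose matrices are causal, bounded, and measurable in $t$. It is *memoryless* if these matrices are functions of $\Delta(t)$. It is *stabilizing* if the closed-loop transition matrix satisfies $\|\Phi(t,s)\|\le ce^{-\alpha(t-s)}$ for some $c,\alpha>0$, all $t\ge s\ge0$ and all $\Delta\in\mathbf\Delta$.

The controllers of Rösinger and Scherer (2020, 2024) are memoryless in this sense. For unit white noise $w_p$ and zero initial states, the squared worst-case $\mathcal H_2$-norm is

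$$
\mathcal J:=\sup_{\Delta\in\mathbf\Delta}\ \limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\|z_p(t)\|^2\,dt. \tag{3}
$$

**Problem 2.** Given $\gamma>0$, find a stabilizing causal controller with $\mathcal J<\gamma$.

We denote by $\gamma_{\rm opt}\in[0,\infty]$ the infimum of all $\gamma$ for which this is possible.

### 2.2 Differential inequalities for the original system

For $\xi=(X,Y)$ and $\xi'=(X',Y')$ in $\mathbb S^n\times\mathbb S^n$, and for $\eta=(M,L,Z)$ with symmetric $Z$, let $\mathcal F(V,\xi,\xi',\eta):=\mathrm{diag}(\mathcal F_1,\mathcal F_2,\mathcal F_3)$, where

$$
\begin{gathered}
\mathcal F_1:=\begin{pmatrix}\mathrm{He}(AY+BM)-Y'&G\\ *&-I\end{pmatrix},\qquad
\mathcal F_2:=\begin{pmatrix}\mathrm{He}(XA+LC)+X'&XG+LF\\ *&-I\end{pmatrix},\\
\mathcal F_3:=\begin{pmatrix}-Y&*&*\\ -I&-X&*\\ HY+EM&H&-Z\end{pmatrix}
\end{gathered} \tag{4}
$$

and the plant matrices are evaluated at $V\in\mathbf V$. The map $\mathcal F$ is jointly affine in $(\xi,\xi',\eta)$. The next lemma is a time-varying form of the usual controller reconstruction, with an additional scalar storage function $h$.

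**Lemma 3.** Let $\xi,h$ be absolutely continuous and $\eta$ measurable in $t$, and let $\xi,\dot\xi,\eta,h$ be causal and bounded. Suppose that, for some $\mu>0$, all $\Delta\in\mathbf\Delta$ and almost all $t$,

$$
\mathcal F(\Delta,\xi,\dot\xi,\eta)\preceq-\mu I,\qquad \operatorname{tr}Z+\dot h\le\gamma-\mu. \tag{5}
$$

Put $\Pi:=X^{-1}$, $\Sigma:=Y-\Pi$, $\Psi:=M\Sigma^{-1}$ and $W:=\Pi L$. Then Problem 2 is solved by

$$
\begin{gathered}
\dot x_c=(A+B\Psi+\Gamma)x_c+W(Cx_c+Du-y),\qquad u=\Psi x_c,\\
\Gamma:=\big[(A+WC)\Pi+\Pi A^T+(G+WF)G^T+\Pi\dot X\Pi\big]\Sigma^{-1}.
\end{gathered} \tag{6}
$$

*Proof.* From $\mathcal F_3\preceq-\mu I$ we get $X,\Sigma\succeq\mu I$, so (6) is a causal controller. In the coordinates $\mathrm{col}(x,x-x_c)$, the closed-loop matrices are

$$
\mathcal A=\begin{pmatrix}A+B\Psi&-B\Psi\\ -\Gamma&A+WC+\Gamma\end{pmatrix},\quad
\mathcal B=\begin{pmatrix}G\\ G+WF\end{pmatrix},\quad
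\mathcal C=\begin{pmatrix}H+E\Psi&-E\Psi\end{pmatrix}.
$$

The matrix $\mathcal P:=\begin{pmatrix}Y&\Pi\\ \Pi&\Pi\end{pmatrix}\succ0$ and its inverse are bounded. Consider $\mathrm{He}(\mathcal A\mathcal P)+\mathcal B\mathcal B^T-\dot{\mathcal P}$. Its off-diagonal blocks vanish by the choice of $\Gamma$. Its diagonal blocks are

$$
\mathrm{He}(AY+BM)+GG^T-\dot Y,\qquad \Pi\big[\mathrm{He}(XA+LC)+(XG+LF)(*)^T+\dot X\big]\Pi,
$$

which are uniformly negative definite by (5). Hence $\Phi(t,s)\mathcal P(s)\Phi(t,s)^T\preceq e^{-2\alpha(t-s)}\mathcal P(t)$ for some $\alpha>0$, and $\mathcal P$ dominates the state covariance. A Schur complement in $\mathcal F_3$ gives

$$
\mathcal C\mathcal P\mathcal C^T=H\Pi H^T+(H+E\Psi)\Sigma(*)^T\prec Z.
$$

Thus $\mathbb E\|z_p\|^2\le\gamma-\mu-\dot h$. Since $h$ is bounded, $\mathcal J\le\gamma-\mu$. ∎

## 3. Local lifting and filtering procedure

### 3.1 Lifted plant on a cell

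A *cover of radius $d>0$* consists of finitely many convex polytopes $\mathbf V_a$, $a\in\mathcal I$, with union $\mathbf V$, and points $V_a\in\mathbf V_a$ such that $\|V-V_a\|\le d$ on $\mathbf V_a$. Intersecting $\mathbf V$ with small boxes gives covers of any radius.

Fix $a$. The substitution $\hat w\to\hat w+V_a\hat z$ gives an LFR of (1) with the block $\Delta-V_a$. By well-posedness and compactness, its matrices are bounded independently of $V_a$. Lifting it as in Rösinger and Scherer (2020) yields, at the parameter value $V$,

$$
\begin{pmatrix}\dot x\\ z\\ z_p\\ y\end{pmatrix}=
\begin{pmatrix}A_{11}&A_{12}&B_1^p&B_1\\ A_{21}&A_{22}&B_2^p&B_2\\ C_1^p&C_2^p&0&D_1\\ C_1&C_2&D_2&D_3\end{pmatrix}
\begin{pmatrix}x\\ w\\ w_p\\ u\end{pmatrix},\quad
w=\Lambda z,\quad \Lambda:=\begin{pmatrix}-I&2(V-V_a)\\ 0&I\end{pmatrix}. \tag{7}
$$

With hats marking the matrices before lifting, $A_{22}=\begin{pmatrix}I&0\\ 2\hat A_{22}&-I\end{pmatrix}$. Further, $A_{12}=(\hat A_{12}\ \ 0)$, and likewise for $C_2^p,C_2$, while $A_{21}=\mathrm{col}(0,2\hat A_{21})$, and likewise for $B_2^p,B_2$. The remaining blocks are those of (1) at $V_a$.

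We have $\Lambda^2=I$, and $\Lambda-A_{22}$ is invertible for $V\in\mathbf V$. So $(x,w_p,u)$ determines $w$ and $z=\Lambda w$ uniquely, and eliminating them returns (1) at $V$.

### 3.2 Local conditions with passive scalings

We say that $(\xi,\xi',Z)$ *passes the test on $\mathbf V_a$* if there exist matrices $K_j,L_j,M_j$ for $j=1,2$, and symmetric full block scalings $\tilde Q,Q_2,Q_3$ with

$$
\mathrm{He}(\Lambda\tilde Q)\succ0,\qquad \mathrm{He}(Q_2\Lambda)\succ0,\qquad \mathrm{He}(Q_3\Lambda)\succ0 \tag{8}
$$

at the vertices of $\mathbf V_a$, and hence on all of $\mathbf V_a$, such that

$$
\mathrm{He}\begin{pmatrix}
A_{11}Y+B_1M_1-\frac12Y'&A_{12}\tilde Q+B_1M_2&A_{12}&B_1^p\\
A_{21}Y+B_2M_1&A_{22}\tilde Q+B_2M_2&A_{22}&B_2^p\\
K_1&K_2&Q_2A_{22}&Q_2B_2^p\\
0&0&0&-\frac12I\end{pmatrix}\prec0, \tag{9a}
$$

$$
\mathrm{He}\begin{pmatrix}
XA_{11}+L_1C_1+\frac12X'&XA_{12}+L_1C_2&XB_1^p+L_1D_2\\
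Q_3A_{21}+L_2C_1&Q_3A_{22}+L_2C_2&Q_3B_2^p+L_2D_2\\
0&0&-\frac12I\end{pmatrix}\prec0, \tag{9b}
$$

$$
\mathrm{He}\begin{pmatrix}
-\frac12Y&0&0&0&0\\
-I&-\frac12X&0&0&0\\
A_{21}Y+B_2M_1&A_{21}&A_{22}\tilde Q+B_2M_2&A_{22}&0\\
K_1&Q_2A_{21}&K_2&Q_2A_{22}&0\\
C_1^pY+D_1M_1&C_1^p&C_2^p\tilde Q+D_1M_2&C_2^p&-\frac12Z\end{pmatrix}\prec0. \tag{9c}
$$

These are finitely many LMIs in all variables jointly. They imply $\mathcal F\prec0$ on the cell, and they lose only $O(d)$.

**Lemma 4.**

(a) If $(\xi,\xi',Z)$ passes the test on $\mathbf V_a$, there are rational functions $M(\cdot),L(\cdot)$, continuous on $\mathbf V_a$, with $\mathcal F(V,\xi,\xi',(M(V),L(V),Z))\prec0$ for all $V\in\mathbf V_a$.

(b) For every $R$ there is $c$ with the following property. If $\|\xi\|,\|\eta\|\le R$, $d\le1/c$ and $\mathcal F(V_a,\xi,\xi',\eta)\preceq-cdI$, then $(\xi,\xi',Z)$ passes the test on $\mathbf V_a$.

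*Proof.* (a) Fix $V\in\mathbf V_a$ and set

$$
\Theta_1:=K_1-Q_2(A_{21}Y+B_2M_1),\qquad
\Theta_2:=K_2-Q_2(A_{22}\tilde Q+B_2M_2)+Q_2\Lambda\tilde Q+\Lambda^T.
$$

Given vectors $\phi,\psi,w_p,\omega_1$, solve (7) with $x:=Y\phi+\psi$ and $u:=M_1\phi+M_2\omega_1$, and put $\omega_2:=w-\tilde Q\omega_1$. Evaluate the quadratic form of (9a) at $(\phi,\omega_1,\omega_2,w_p)$ if $\psi=0$, and that of (9c) at $(\phi,\psi,\omega_1,\omega_2,\chi)$, with arbitrary $\chi$, if $w_p=0$. In both cases, the block row belonging to $\omega_1$ produces $z=\Lambda(\tilde Q\omega_1+\omega_2)$. The rows belonging to $\omega_1$ and $\omega_2$ together contribute twice

$$
\omega_1^T\Lambda\tilde Q\omega_1+\omega_2^TQ_2\Lambda\omega_2+\omega_2^T(\Theta_1\phi+\Theta_2\omega_1).
$$

By (8), this is nonnegative whenever $\Theta_1\phi+\Theta_2\omega_1=0$. Taking $\phi,\psi,w_p$ equal to zero in (9a) shows that $\Theta_2$ is invertible.

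Now choose $\omega_1:=-\Theta_2^{-1}\Theta_1\phi$, so that $u=M(V)\phi$ with $M(V):=M_1-M_2\Theta_2^{-1}\Theta_1$. The remaining rows of (9a) and (9c) give the quadratic forms of $\mathcal F_1$ and $\mathcal F_3$. Hence both matrices are negative definite.

Next, $\Theta_3:=Q_3\Lambda-Q_3A_{22}-L_2C_2$ is invertible, since $\mathrm{He}(\Theta_3)\succ0$ by (8) and (9b). Solve (7) with $x=\psi$ and $u=0$, put $\omega:=w+\Theta_3^{-1}L_2y$, and evaluate (9b) at $(\psi,\omega,w_p)$. The second row contributes $2\omega^TQ_3\Lambda\omega\ge0$. The other rows give the form of $\mathcal F_2$ with

$$
L(V):=L_1+(XA_{12}+L_1C_2)\Theta_3^{-1}L_2.
$$

(b) Let $J:=\mathrm{diag}(-I,I)$ and $T_d:=\mathrm{diag}(\sqrt{2d}\,I,\,I/\sqrt{2d})$. Choose

$$
\tilde Q=JT_d^2,\quad Q_2=Q_3=JT_d^{-2},\quad M_1=M,\quad L_1=L,\quad K_2=-A_{22}^T,
$$

and let $M_2,L_2,K_1$ be zero. The matrix $T_d^{-1}\Lambda T_d$ differs from $J$ only by the block $(V-V_a)/d$, whose norm is at most one. This gives (8).

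In (9), apply a congruence with $T_d^{-1}$ to the block belonging to $\tilde Q$, and with $T_d$ to those belonging to $Q_2,Q_3$. Since $T_d^{-1}A_{22}T_d=-J+O(d)$, these diagonal blocks become $-2I+O(d)$. The coupling between the blocks of $\tilde Q$ and $Q_2$ vanishes by the choice of $K_2$. All their other couplings are $O(\sqrt d)$, because this holds for $\mathrm{col}(A_{12},C_2^p,C_2)T_d$ and $T_d^{-1}(A_{21}\ \ B_2^p\ \ B_2)$. The Schur complements therefore equal $\mathcal F_j+O(d)$, with $\mathcal F_j$ evaluated at $V_a$. ∎

### 3.3 The parameter filter

An *automaton* is a finite set $\mathcal N\neq\emptyset$ of nodes with a map $\sigma:\mathcal N\times\mathcal I\to\mathcal N$. The *shift automaton of length $\ell$*, or de Bruijn graph, has $\mathcal N=\mathcal I^\ell$ and $\sigma(a_1\cdots a_\ell,a)=a_2\cdots a_\ell a$.

Choose Borel functions $\varphi_a\ge0$ on $\mathbf V$ which sum to one, with $\varphi_a=0$ outside $\mathbf V_a$. They can be taken continuous if the interiors of the cells relative to $\mathbf V$ cover $\mathbf V$. For a time constant $\tau>0$, the filter is

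$$
\tau\dot p_j=-p_j+\sum_{(i,a):\,\sigma(i,a)=j}p_i\,\varphi_a(\Delta),\qquad j\in\mathcal N, \tag{10}
$$

with a fixed probability vector $p(0)$. Its system matrix has nonnegative off-diagonal entries and zero column sums, so $p(t)$ remains a probability vector.

## 4. Synthesis with parameter memory

Given a cover, an automaton and $\tau>0$, the variables are $\xi_i\in\mathbb S^n\times\mathbb S^n$ and $h_i\in\mathbb R$ for each node $i$. For each pair $(i,a)$, we also take $Z_{ia}$ and a separate copy of the auxiliary variables in (8)–(9). The *synthesis LMIs* require, for all $(i,a)\in\mathcal N\times\mathcal I$, that

$$
\Big(\xi_i,\ \frac{\xi_{\sigma(i,a)}-\xi_i}{\tau},\ Z_{ia}\Big)\ \text{ passes the test on }\mathbf V_a,\qquad
\operatorname{tr}Z_{ia}+\frac{h_{\sigma(i,a)}-h_i}{\tau}<\gamma. \tag{11}
$$

They are also affine in $\gamma$.

**Theorem 5.** For the plant (1) and $\gamma>0$, the following statements are equivalent.

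1. There is a stabilizing causal controller with $\mathcal J<\gamma$.
2. The LMIs (11) are feasible for some cover, some automaton and some $\tau>0$.
3. There is $\varepsilon>0$ such that (11) is feasible for every cover of radius $d$, shift automaton of length $\ell$ and $\tau>0$ with $d+\tau+1/(\ell\tau)\le\varepsilon$.

Every solution of (11) yields such a controller in the form (6). It has order $n$, apart from the filter (10), and its matrices are functions of $\Delta(t)$ and $p(t)$.

The proof is in Appendix A. The controller does not use derivatives of $\Delta$, and its guarantee holds for any $d$ and $\tau$, small or not.

**Remark 6.** Take the single cell $\mathbf V$ with $V_a=0$, a single node, and the LFR used by Rösinger and Scherer (2020). The difference quotients in (11) then vanish. After a Schur complement in $Z$, both inequalities in their synthesis theorem have six block rows: two for the state, three for the scalings and one for performance. Normalize their variables by multiplying $Y,\tilde Q,M_j,Z$ by $\gamma$ and dividing $X,Q_2,Q_3,L_j$ by $\gamma$. Up to a diagonal congruence, (9a) and (9b) are then the principal submatrices with block indices $(1,3,4,6)$ and $(2,5,6)$ of their second inequality. Likewise, (9c) is the submatrix $(1,2,3,4,6)$ of their first. So their LMIs imply the smallest member of (11).

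To quantify the convergence, call the plant *nondegenerate* if $\mathrm{col}(G,F)$ has full row rank and $(H\ \ E)$ has full column rank on $\mathbf V$.

We also admit nonlinear controllers. Read (1) as an Itô equation, and let $y^0$ be the integrated measurement for $u=0$. A *strategy* assigns to each $\Delta$, causally in $\Delta$, a process $u$ that is progressively measurable for the filtration of $y^0$ and satisfies $\mathbb E\int_0^T\|u\|^2dt<\infty$ for all $T$. This is the usual admissible class in LQG theory. It contains all causal controllers, and every nonlinear feedback law whose loop equation determines such a $u$ causally from $y^0$. Let $\gamma_{\rm nl}\le\gamma_{\rm opt}$ be the infimum of (3) over all strategies, with no stability requirement.

**Theorem 7.** Let the plant be nondegenerate and $\gamma_{\rm opt}<\infty$. Then $\gamma_{\rm nl}=\gamma_{\rm opt}$. Moreover, there is a plant-dependent $c$ such that, for $0<\varepsilon\le1/c$, the infimum $\gamma_{\rm LMI}$ of the feasible $\gamma$ in (11) satisfies

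$$
\gamma_{\rm opt}\le\gamma_{\rm LMI}\le\gamma_{\rm opt}+c\,\varepsilon
$$

in each of the following cases:

(a) for every cover, shift automaton and $\tau$ with $d+\tau+1/(\ell\tau)\le\varepsilon$;

(b) for every cover of radius $\varepsilon$, for $\tau=\varepsilon$, and for a suitable automaton with at most $c\,\varepsilon^{-2n(n+1)}$ nodes.

Appendix B contains the proof and a procedure for finding the automaton in (b).

## 5. An example

For $\kappa>0$ and $(\delta_1,\delta_2,\delta_3)(t)\in[0,1]^3$, consider

$$
\begin{aligned}
\dot x_1&=-(1+\kappa\delta_2)x_1+\delta_1w_{p,1},&\qquad z_p&=\delta_3(x_1-x_2)+u,\\
\dot x_2&=-(1+\kappa\delta_1)x_2+\delta_2w_{p,2},& y&=\delta_3(x_1+x_2).
\end{aligned} \tag{12}
$$

This plant is affine in the parameters and hence of the form (1). For large $\kappa$, at most one state can have a large variance, and the past of the parameters tells which one.

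**Theorem 8.** For (12), every memoryless controller of any order has $\mathcal J>1/60$, whereas $\gamma_{\rm opt}\le4/\sqrt\kappa$.

*Proof.* Let $b(t):=|\sin\pi t|$. For $j=1,2$, take the $2$-periodic trajectory with $\delta_j=b$ on $[0,1]$, $\delta_3=b$ on $[1,2]$, and all other values zero. Apply an impulse to $w_{p,j}$ at a time $s\in[2k,2k+1]$. Then $y$ and $x_c$ vanish up to time $2k+1$, and for $t\in[2k+1,2k+2]$,

$$
y(t)=g(t,s):=b(t)b(s)e^{s-t}.
$$

The two trajectories agree on this interval. A memoryless controller therefore produces the same $u$ for both, while $z_p=u+g$ for $j=1$ and $z_p=u-g$ for $j=2$. The two squares sum to at least $2g^2$. Since $\mathbb E z_p(t)^2$ is the integral over $s$ of the squared impulse responses, averaging over both trajectories and over all periods gives

$$
\mathcal J\ge\frac12\int_0^1\!\!\int_1^2g(t,s)^2\,dt\,ds\ge\frac1{8e^2}>\frac1{60}.
$$

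The second step is Jensen's inequality for the probability density $4b(t)^2b(s)^2$, under which $s-t$ has mean $-1$.

For the upper bound, the variances $P_j:=\mathbb Ex_j^2$ are causal functions of the parameters. They satisfy $\dot P_1=-2(1+\kappa\delta_2)P_1+\delta_1^2$ and the symmetric equation, so $P_j\le1/2$. It follows that

$$
\tfrac d{dt}(P_1P_2)\le(\delta_1+\delta_2)\big(\tfrac12-2\kappa P_1P_2\big).
$$

Hence $P_1P_2\le1/(4\kappa)$ and $\min(P_1,P_2)\le1/(2\sqrt\kappa)$.

Let $\theta:=1$ if $P_1\ge P_2$ and $\theta:=-1$ otherwise. For $\lambda>0$, the causal controller

$$
\dot x_c=-x_c+\lambda\delta_3(y-\delta_3x_c),\qquad u=-\theta\delta_3x_c
$$

is stabilizing, because the closed loop is a cascade of uniformly exponentially stable systems. The variance $q$ of $x_1+x_2-x_c$ obeys

$$
\dot q\le-2(1+\lambda\delta_3^2)q+2\kappa\sqrt q+2\le-2\lambda\delta_3^2q+\kappa^2/2+2.
$$

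So all time averages of $\delta_3^2q$ are at most $(\kappa^2+4)/(4\lambda)$. Finally, $x_1-x_2-\theta(x_1+x_2)$ equals $-2x_2$ for $\theta=1$ and $2x_1$ for $\theta=-1$. This gives $\mathbb Ez_p^2\le8\min(P_1,P_2)+2\delta_3^2q$, and the claim follows as $\lambda\to\infty$. ∎

By Theorem 5, suitable members of (11) thus improve on every memoryless design for (12) by a factor of at least $\sqrt\kappa/240$.

## 6. Conclusion and outlook

Coupling lifted full block conditions along an automaton gives an asymptotically exact LMI solution of the $\mathcal H_2$-gain-scheduling problem over causal controllers. The price is a parameter filter and a larger semidefinite program. Theorem 8 shows that some parameter memory is unavoidable. Our size bound is exponential in the plant order, and we have not studied numerical efficiency. We also leave open the convergence rate for degenerate plants and the exact optimum within the memoryless class.

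## References

Alves Lima, T., Della Rossa, M., and Girard, A. (2025). Feedback stabilization of switched systems under arbitrary switching: A convex characterization. arXiv:2506.03759.

Apkarian, P. and Adams, R.J. (1998). Advanced gain-scheduling techniques for uncertain systems. *IEEE Trans. Control Syst. Technol.*, 6(1).

Apkarian, P. and Gahinet, P. (1995). A convex characterization of gain-scheduled $\mathcal H_\infty$ controllers. *IEEE Trans. Autom. Control*, 40(5).

Brim, L., Chaloupka, J., Doyen, L., Gentilini, R., and Raskin, J.-F. (2011). Faster algorithms for mean-payoff games. *Formal Methods Syst. Des.*, 38(2).

Davis, M.H.A. (1977). *Linear Estimation and Stochastic Control*. Chapman and Hall.

Essick, R., Lee, J.-W., and Dullerud, G.E. (2014). Control of linear switched systems with receding horizon modal information. *IEEE Trans. Autom. Control*, 59(9).

Geromel, J.C. and Colaneri, P. (2006). Stability and stabilization of continuous-time switched linear systems. *SIAM J. Control Optim.*, 45(5).

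Lee, J.-W. and Dullerud, G.E. (2006). Optimal disturbance attenuation for discrete-time switched and Markovian jump linear systems. *SIAM J. Control Optim.*, 45(4).

Lee, J.-W. and Khargonekar, P.P. (2008). Optimal output regulation for discrete-time switched and Markovian jump linear systems. *SIAM J. Control Optim.*, 47(1).

Masubuchi, I. and Kurata, I. (2011). Gain-scheduled control via filtered scheduling parameters. *Automatica*, 47(8).

Ninite, L., Banse, A., Berger, G.O., and Jungers, R.M. (2026). Robust optimal control of arbitrarily switched systems: A path-complete framework. arXiv:2607.15055.

Packard, A. (1994). Gain scheduling via linear fractional transformations. *Syst. Control Lett.*, 22(2).

Rösinger, C.A. and Scherer, C.W. (2020). Lifting to passivity for $\mathcal H_2$-gain-scheduling synthesis with full block scalings. *IFAC-PapersOnLine*. arXiv:2001.05740.

Rösinger, C.A. and Scherer, C.W. (2024). Gain-scheduling controller synthesis for nested systems with full block scalings. *IEEE Trans. Autom. Control*, 69, 2205–2220. arXiv:2210.03712.

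Scherer, C.W. (2000). Robust mixed control and linear parameter-varying control with full block scalings. In *Advances in Linear Matrix Inequality Methods in Control*. SIAM.

Scherer, C.W., Gahinet, P., and Chilali, M. (1997). Multiobjective output-feedback control via LMI optimization. *IEEE Trans. Autom. Control*, 42(7).

Willems, J.C. (1972). Dissipative dynamical systems, Part I. *Arch. Ration. Mech. Anal.*, 45.

Wu, F. (2026). Robust and gain-scheduling $\mathcal H_2$ control techniques for LFT uncertain and parameter-dependent systems. arXiv:2602.08137.

## Appendix A. Proof of Theorem 5

Fix a cover and $\tau\le1/2$. For $a\in\mathcal I$, let $\Delta_a:[0,\tau]\to\mathbf V$ move linearly from $0$ to $V_a$ in time $\tau^3$, stay there, and return linearly to $0$ in the final time $\tau^3$. Concatenating these pieces associates a *test trajectory* in $\mathbf\Delta$ with each infinite word over $\mathcal I$. A finite word $v$ of length $|v|$ describes an initial segment of duration $|v|\tau$.

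A *tree solution* with bound $R$, margin $\mu\in\mathbb R$ and level $\gamma$ consists of $\xi_v$, $h_v\in[0,\infty)$ and $\eta_{va}$, for all finite words $v$ and letters $a$, such that $\|\xi_v\|,\|\eta_{va}\|\le R$ and

$$
\mathcal F\Big(V_a,\xi_v,\frac{\xi_{va}-\xi_v}\tau,\eta_{va}\Big)\preceq-\mu I,\qquad
\operatorname{tr}Z_{va}+\frac{h_{va}-h_v}\tau\le\gamma. \tag{A.1}
$$

It has *bounded storage* if also $h_v\le R$. An *automaton solution* is defined in the same way, with $\xi_v,h_v,\eta_{va}$ replaced by $\xi_i,h_i,\eta_{ia}$, and $\xi_{va},h_{va}$ by $\xi_{\sigma(i,a)},h_{\sigma(i,a)}$. By Lemma 4(b), for small $d$, an automaton solution with margin at least $cd$ and level below $\gamma$ makes (11) feasible.

In the next two lemmas, $c$ depends only on the plant and on $R$.

**Lemma A.1 (sampling).** On $[0,\tau]$, let $\xi$ be absolutely continuous and $\eta$ integrable, with $\mathcal F(\Delta_a,\xi,\dot\xi,\eta)\preceq-\mu I$ almost everywhere. Suppose that $\|\xi(0)\|\le R$, that $\|\xi(t)-\xi(0)\|\le R\tau$, and that the mean of $\|M\|^2+\|L\|^2$ is at most $R$. Then the mean $\eta_{\rm av}$ of $\eta$ satisfies

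$$
\mathcal F\Big(V_a,\xi(0),\frac{\xi(\tau)-\xi(0)}\tau,\eta_{\rm av}\Big)\preceq-(\mu-c\tau)I.
$$

*Proof.* Replace $(\Delta_a(t),\xi(t))$ by $(V_a,\xi(0))$. Outside the two ramps, this changes $\mathcal F$ by at most $c\tau$. On the ramps, the change is at most $c(1+\|M\|+\|L\|)$, since $\dot\xi$ and $Z$ enter with constant coefficients. The ramps occupy the fraction $2\tau^2$ of the interval, so the mean change is at most $c\tau$ by the Cauchy–Schwarz inequality. Now average, using that $\mathcal F$ is affine. ∎

**Lemma A.2 (passage to finite automata).** Let a tree solution have bound $R$, margin $\mu$ and level $\gamma$.

(a) For $0<\varepsilon\le1$, there is a solution with bound $c$, margin $\mu-c\varepsilon$ and level $\gamma+\varepsilon$ on an automaton with at most $c(\varepsilon\tau)^{-n(n+1)}$ nodes.

(b) If the storage is bounded, the shift automaton of length $\ell$ has a solution with bound $R$, margin $\mu-c/(\ell\tau)$ and level $\gamma+c/(\ell\tau)$.

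*Proof.* We mark the automaton variables with tildes.

(a) Let $[\xi]$ be obtained by rounding the entries of $\xi$ down to multiples of $\varepsilon\tau$. The nodes are the grid points that occur as some $[\xi_v]$. Their number is as claimed, since $\mathbb S^n\times\mathbb S^n$ has dimension $n(n+1)$. For a node $i$, put

$$
\tilde\xi_i:=i,\qquad \tilde h_i:=\inf\{h_v:[\xi_v]=i\}.
$$

Choose one word $v$ with $[\xi_v]=i$ and $h_v\le\tilde h_i+\varepsilon\tau$, and set $\sigma(i,a):=[\xi_{va}]$ and $\tilde\eta_{ia}:=\eta_{va}$. Rounding changes $\mathcal F$ in (A.1) by at most $c\varepsilon$. Moreover, $\tilde h_{\sigma(i,a)}-\tilde h_i\le h_{va}-h_v+\varepsilon\tau$.

(b) Let $i_k$ be the suffix of length $k$ of $i\in\mathcal I^\ell$. Define $\tilde\xi_i,\tilde h_i,\tilde\eta_{ia}$ as the averages of $\xi_{i_k},h_{i_k},\eta_{i_ka}$ over $k=0,\dots,\ell-1$. The corresponding suffixes of $\sigma(i,a)$ are $\emptyset,i_0a,\dots,i_{\ell-2}a$. Therefore

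$$
\tilde\xi_{\sigma(i,a)}=\frac1\ell\sum_{k=0}^{\ell-1}\xi_{i_ka}+\frac{\xi_\emptyset-\xi_{i_{\ell-1}a}}\ell,
$$

and the same identity holds for $h$. The last term has norm at most $2R/\ell$. Averaging (A.1) over $v=i_0,\dots,i_{\ell-1}$ proves the claim. ∎

### Necessity (1 ⇒ 2)

**Step 1** (*Differential inequalities*). Let $(\mathcal A,\mathcal B,\mathcal C)$ describe the closed loop in the coordinates $\mathrm{col}(x,x_c)$, and choose $\gamma'\in(\mathcal J,\gamma)$. For $\nu>0$, solve

$$
\dot{\mathcal P}=\mathrm{He}(\mathcal A\mathcal P)+\mathcal B\mathcal B^T+\nu I,\qquad \mathcal P(0)=\nu I.
$$

By stability, $\mathcal P$ is bounded and differs from the state covariance by $O(\nu)$, uniformly in $t$ and $\Delta$. For fixed $\nu$, its inverse is bounded because $\mathcal A$ is bounded. With $\mathcal E:=\mathrm{col}(I_n,0)$, define the causal functions

$$
\begin{gathered}
Y:=\mathcal E^T\mathcal P\mathcal E,\qquad X:=\mathcal E^T\mathcal P^{-1}\mathcal E,\qquad Z:=\mathcal C\mathcal P\mathcal C^T,\\
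M:=(0\ \ C_c)\mathcal P\mathcal E,\qquad L:=\mathcal E^T\mathcal P^{-1}\mathrm{col}(0,B_c).
\end{gathered}
$$

Multiplying out gives

$$
\begin{aligned}
\dot Y&=\mathrm{He}(AY+BM)+GG^T+\nu I,\\
-\dot X&=\mathrm{He}(XA+LC)+(XG+LF)(*)^T+\nu\,\mathcal E^T\mathcal P^{-2}\mathcal E,\\
-\mathcal F_3&=(*)^T\mathcal P\begin{pmatrix}\mathcal E&\mathcal P^{-1}\mathcal E&-\mathcal C^T\end{pmatrix}\succeq0.
\end{aligned}
$$

Thus $\mathcal F_1$ and $\mathcal F_2$ are uniformly negative definite. Adding $\nu'I$ to $X$ and $Y$, and $\nu'(I+HH^T)$ to $Z$, makes $\mathcal F_3$ uniformly negative definite as well. Choose first $\nu$ and then $\nu'>0$ small. We obtain causal and bounded $\xi,\dot\xi,\eta$ and some $\mu>0$ with

$$
\mathcal F(\Delta,\xi,\dot\xi,\eta)\preceq-\mu I,\qquad
\limsup_{T\to\infty}\frac1T\int_0^T\operatorname{tr}Z\,dt<\gamma'\qquad\text{for all }\Delta\in\mathbf\Delta. \tag{A.2}
$$

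**Step 2** (*Storage on a subtree*). Along a test trajectory starting with $va$, let $\xi_v:=\xi(|v|\tau)$, and let $\eta_{va}$ be the mean of $\eta$ over the next interval of length $\tau$. These are well defined by causality. By Lemma A.1, they satisfy the first inequality in (A.1) with margin $\mu-c\tau$. Put

$$
h_v:=\sup_{k\ge0,\ a_1,\dots,a_k}\ \sum_{j=1}^k\tau\big(\operatorname{tr}Z_{va_1\cdots a_j}-\gamma'\big)\in[0,\infty].
$$

Suppose that all $h_v$ were infinite. Then we could successively append words with positive sums, and the resulting test trajectory would violate (A.2). Hence $h_{v_0}<\infty$ for some $v_0$.

By definition, $h_{va}+\tau(\operatorname{tr}Z_{va}-\gamma')\le h_v$. So $h$ is finite on all extensions of $v_0$. Taking $v_0$ as the new root gives a tree solution with margin $\mu-c\tau$, level $\gamma'$, and a bound independent of the cover and of $\tau$.

**Step 3** (*Finite LMIs*). Take $d=\tau=\varepsilon$ and apply Lemma A.2(a), which does not need bounded storage. For small $\varepsilon$, the resulting margin exceeds $\mu/2$ and the level is below $\gamma$. Lemma 4(b) gives (11).

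### Sufficiency (2 ⇒ 1)

For each $(i,a)$, Lemma 4(a) provides $\eta_{ia}(V)=(M_{ia}(V),L_{ia}(V),Z_{ia})$ on $\mathbf V_a$. By compactness, the resulting inequalities $\mathcal F\prec0$ and the trace inequalities in (11) hold with a common margin $\mu>0$. After adding a constant, we may assume $h_i\ge0$. With $p$ from (10), define

$$
\xi:=\sum_ip_i\xi_i,\qquad h:=\sum_ip_ih_i,\qquad \eta:=\sum_{i,a}p_i\varphi_a(\Delta)\,\eta_{ia}(\Delta), \tag{A.3}
$$

where terms with $\varphi_a(\Delta)=0$ are omitted. The filter equation gives

$$
\dot\xi=\sum_{i,a}p_i\varphi_a(\Delta)\,\frac{\xi_{\sigma(i,a)}-\xi_i}\tau,
$$

and likewise for $\dot h$. The weights $p_i\varphi_a(\Delta)$ are nonnegative and sum to one. Since $\mathcal F$ is affine, (5) follows. All these functions are causal and bounded, so Lemma 3 yields the controller.

### Shift automata (2 ⇔ 3)

Assume statement 2, and fix the functions (A.3) obtained from one solution. Sample them as in Step 2 along the test trajectories of any new cover and new time constant $\tau\le1/2$, now with $h_v:=h(|v|\tau)$. This gives a tree solution with bounded storage, margin $\mu-c\tau$ and level $\gamma-\mu$. Its bound is independent of the new cover and of $\tau$. Lemmas A.2(b) and 4(b) give statement 3. The converse is immediate. ∎

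## Appendix B. Proof of Theorem 7

The inequality $\gamma_{\rm opt}\le\gamma_{\rm LMI}$ is part of Theorem 5. Fix one solution of (11) for some $\bar\gamma>\gamma_{\rm opt}$. We mark its functions (A.3) with bars and denote their margin by $\bar\mu$. Let $\gamma\in(\gamma_{\rm nl},\bar\gamma)$, and take any cover and $\tau\le1/2$. All constants below depend only on the plant and on the barred solution, and in particular not on $\gamma$.

**Step 1** (*Uniform bounds for the Kalman filter*). Let $\Pi\succeq0$ solve the Riccati equation

$$
\dot\Pi=\mathrm{He}(A\Pi)+GG^T-N=\mathrm{He}\big((A+WC)\Pi\big)+(G+WF)(*)^T \tag{B.1}
$$

with $\Pi(0)=0$, where $W:=-(\Pi C^T+GF^T)(FF^T)^{-1}$ and $N:=WFF^TW^T$. This $W$ minimizes the last expression in (B.1) in the semidefinite order. Since $\mathcal F_2\prec0$ for the barred solution, $\bar X^{-1}$ is a supersolution for the gain $\bar X^{-1}\bar L$. Comparison gives $\Pi\preceq\bar X^{-1}\preceq cI$, so $W$ is bounded.

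Nondegeneracy gives $(G+WF)(*)^T\succeq I/c$. Hence $\Pi(t)\succeq I/c$ for $t\ge1$, and (B.1) then shows that $A+WC$ is uniformly exponentially stable on $[1,\infty)$.

Let $\mathbf\Pi$ be the set of values of $\Pi$ at the ends of words of duration at least one. Along test trajectories, solutions of (B.1) starting in $\mathbf\Pi$ inherit these bounds. For two such solutions and the same test trajectory,

$$
\tfrac d{dt}(\Pi-\Pi')=(A+WC)(\Pi-\Pi')+(\Pi-\Pi')(A+W'C)^T.
$$

Consequently, for some $\alpha>0$,

$$
\|\Pi(t)-\Pi'(t)\|+\|N(t)-N'(t)\|\le ce^{-\alpha t}\|\Pi(0)-\Pi'(0)\|. \tag{B.2}
$$

**Step 2** (*A deterministic game*). A *state* is a pair $s=(\Pi,\Sigma)$ with $\Pi\in\mathbf\Pi$ and $\Sigma\succeq0$. A *plan* from $s$ assigns to each nonempty word integrable functions $M$ and $U=U^T$ on the time interval of its last letter. Along every test trajectory, let $(\Pi,\Sigma)$ start at $s$ and evolve by (B.1) and

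$$
\dot\Sigma=\mathrm{He}(A\Sigma+BM)+N. \tag{B.3}
$$

A plan is required to satisfy $S:=\begin{pmatrix}\Sigma&M^T\\ M&U\end{pmatrix}\succeq0$ almost everywhere. Put $Z:=H\Pi H^T+(H\ \ E)S(H\ \ E)^T$ and

$$
h(s):=\inf_{\text{plans from }s}\ \sup_{v}\int_0^{|v|\tau}(\operatorname{tr}Z-\gamma)\,dt\in[0,\infty].
$$

We claim that $h$ is finite somewhere. We use the Kalman–Bucy theorem (Davis, 1977) in the following form. For $u=0$, the conditional mean of $x$ given the past of $y^0$ satisfies $d\hat x=A\hat x\,dt-W\,d\iota$. The innovation $\iota$ is a Wiener process for the filtration of $y^0$, with incremental covariance $FF^T$. The error $x(t)-\hat x(t)$ is independent of the past of $y^0$ and has mean zero and covariance $\Pi(t)$.

Take a strategy with $\mathcal J<\gamma$, and add the response to $u$ to both $x$ and $\hat x$. The error is unchanged. By Itô's formula, the second moment matrix $S$ of $\mathrm{col}(\hat x,u)$ satisfies (B.3), and $\mathbb E\|z_p\|^2=\operatorname{tr}Z$. The argument in Step 2 of Appendix A gives a word after which the integrals of $\operatorname{tr}Z-\gamma$ over all finite continuations are bounded above. Extending this word to duration at least one proves the claim.

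**Step 3** (*Lipschitz continuity of $h$*). We show that, for states $s,s'$ and $\delta>0$,

$$
\|\Pi'-\Pi\|\le\delta,\quad \Sigma'\preceq\Sigma+\delta I\quad\Longrightarrow\quad h(s')\le h(s)+c\delta. \tag{B.4}
$$

Take a plan from $s$, with associated matrix $S$. Choose $\beta\in(0,\alpha]$ such that $\beta\bar Y\preceq\frac12\bar\mu I$ uniformly, and set

$$
\tilde S:=S+c_1\delta e^{-\beta t}\begin{pmatrix}\bar Y&\bar M^T\\ \bar M&\bar M\bar Y^{-1}\bar M^T\end{pmatrix}\succeq0.
$$

We have $\bar Y\succeq\bar\mu I$ and $\dot{\bar Y}-\mathrm{He}(A\bar Y+B\bar M)\succeq\bar\mu I$. By (B.2), for a large enough constant $c_1$, the blocks of $\tilde S$ satisfy

$$
\tilde\Sigma\succ0,\qquad \tilde\Sigma(0)\succeq\Sigma'(0),\qquad \dot{\tilde\Sigma}\succeq\mathrm{He}(A\tilde\Sigma+B\tilde M)+N'.
$$

The gain $\Psi:=\tilde M\tilde\Sigma^{-1}$ is locally integrable. By comparison, the solution of $\dot\Sigma'=\mathrm{He}((A+B\Psi)\Sigma')+N'$ satisfies $0\preceq\Sigma'\preceq\tilde\Sigma$. Hence $S':=\mathrm{col}(I,\Psi)\Sigma'(*)^T\preceq\tilde S$ defines a plan from $s'$ with $\operatorname{tr}Z'\le\operatorname{tr}Z+c\delta e^{-\beta t}$. Integration proves (B.4).

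It follows that $h$ is finite everywhere and Lipschitz with constant $c$. Since $\mathbf\Pi$ is bounded, (B.4) applies to every $s$ with $\delta=c+\|\Sigma'\|$. After subtracting the infimum of $h$ from $h$, we therefore have

$$
0\le h(s)\le c(1+\operatorname{tr}\Sigma). \tag{B.5}
$$

**Step 4** (*Uniform bounds for nearly optimal play*). Given $s$ and $a$, take a plan from $s$ that is optimal up to $\tau^2$, and follow it along $\Delta_a$ to the state $s^+$. Its continuation is a plan from $s^+$, so

$$
\int_0^\tau(\operatorname{tr}Z-\gamma)\,dt+h(s^+)\le h(s)+\tau^2. \tag{B.6}
$$

Starting from a state with $\Sigma=0$ and repeating this step defines states $s_v$ for all words $v$.

For one such step, let $\Omega:=\int_0^\tau(1+\operatorname{tr}S)\,dt$. Nondegeneracy gives $\operatorname{tr}Z\ge c_0\operatorname{tr}S$ with $c_0>0$, and thus

$$
c_0\Omega+h(s^+)-h(s)\le c\tau. \tag{B.7}
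$$

By (B.1) and (B.3), $\|s(t)-s\|\le c\Omega$ on $[0,\tau]$. This implies $\tau(1+\operatorname{tr}\Sigma(0))\le c\Omega$.

Let $f(s):=h(s)+\rho\operatorname{tr}\Sigma$, where the constant $\rho>0$ is so small that $\rho\operatorname{tr}\Sigma$ changes by at most $c_0\Omega/2$ in a step. By (B.5) and (B.7), with some $c\ge1$,

$$
f(s^+)\le f(s)+c\tau-\tfrac12c_0\Omega\le(1-\tau/c)f(s)+c\tau.
$$

By induction, $f(s_v)$ is bounded by a constant. The first of these inequalities then gives $\Omega\le c$, so $\Sigma(t)$ is also bounded within each step.

Now $S\succeq0$ implies $\|M\|^2\le c\operatorname{tr}U$. By the Cauchy–Schwarz inequality, $\|s(t)-s\|\le c\sqrt{\tau\Omega}$. The Lipschitz property of $h$ and (B.7) give $c_0\Omega\le c\tau+c\sqrt{\tau\Omega}$. We conclude that

$$
\Omega\le c\tau,\qquad \|s(t)-s\|\le c\tau. \tag{B.8}
$$

**Step 5** (*Derivation of the LMIs*). On each step, put $X:=\Pi^{-1}$, $Y:=\Pi+\Sigma$ and $L:=XW$. Equations (B.1) and (B.3) give $\mathcal F_1\preceq0$ and $\mathcal F_2\preceq0$. Further,

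$$
-\mathcal F_3=(*)^T\,\Pi\begin{pmatrix}I&X&-H^T\end{pmatrix}+(*)^TS\begin{pmatrix}I&0&-H^T\\ 0&0&-E^T\end{pmatrix}\succeq0.
$$

By (B.8), Lemma A.1 applies and the mean of $\eta$ is bounded. Together with (B.6) and $h_v:=h(s_v)$, it yields a tree solution with bounded storage, bound $c$, margin $-c\tau$ and level $\gamma+\tau$.

For small $\tau$, sampling the barred solution gives a second tree solution with bounded storage, bound $c$, margin $\bar\mu/2$ and level $\bar\gamma$. Form the convex combination with weight $\vartheta\in[0,1]$ on the second one. It has bounded storage, bound $c$, margin $\vartheta\bar\mu/2-c\tau$ and level $\gamma+\tau+\vartheta\bar\gamma$.

Apply Lemma A.2(b) in case (a) of the theorem, and Lemma A.2(a) in case (b). In both cases $d,\tau\le\varepsilon$, and the resulting automaton solution has margin at least $\vartheta\bar\mu/2-c\varepsilon$. In case (b), the number of nodes is at most $c\,\varepsilon^{-2n(n+1)}$.

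Choose $\vartheta=c_2\varepsilon$ with a large enough constant $c_2$, which is admissible for small $\varepsilon$. Lemma 4(b) then gives $\gamma_{\rm LMI}\le\gamma+c\varepsilon$. Since we may take $\gamma\le\gamma_{\rm nl}+\varepsilon$,

$$
\gamma_{\rm nl}\le\gamma_{\rm opt}\le\gamma_{\rm LMI}\le\gamma_{\rm nl}+c\varepsilon.
$$

Letting $\varepsilon\to0$ proves $\gamma_{\rm nl}=\gamma_{\rm opt}$, and the error bounds follow. ∎

**Remark B.1** (*Finding the automaton in Theorem 7(b)*). The constructed nodes lie on the grid of spacing $\varepsilon^2$, and $\|\xi_i\|$ and $h_i\ge0$ are bounded by a constant $R$ independent of $\varepsilon$. Given such an $R$, one can use the value iteration for energy games of Brim et al. (2011).

For grid points $i,j$ of norm at most $R$, let $g_{iaj}\in\varepsilon\mathbb Z\cup\{\infty\}$ be the least value such that $(i,(j-i)/\varepsilon,Z)$ passes the test on $\mathbf V_a$ for some $Z$ with $\operatorname{tr}Z<g_{iaj}$. It is $\infty$ if no $Z$ passes. For $\gamma\in\varepsilon\mathbb Z$, start from $h=0$ and iterate

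$$
h_i\leftarrow\max\Big\{0,\ \max_a\min_j\big(h_j+\varepsilon(g_{iaj}-\gamma)\big)\Big\},
$$

replacing values above $R$ by $\infty$. The iterates are nondecreasing and their finite entries lie in $\varepsilon^2\mathbb Z$. So, for a fixed plant, they become stationary after polynomially many sweeps in $1/\varepsilon$.

The nodes with finite $h_i$, with the minimizers as $\sigma(i,a)$, then solve (11). If $\gamma\ge\gamma_{\rm opt}+c\varepsilon$, this set of nodes is nonempty, because the storage constructed above, extended by $\infty$, dominates all iterates.
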